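# The Best-of-Both-Worlds Frontier for Bandits with Any Order of Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what adversarial robustness costs in the stochastic regime for every pattern of delayed bandit feedback. A pattern is a known partial order that says which rounds see the feedback of which others. This covers a single learner with arbitrary delays, networks of agents with link delays, and agents that synchronize occasionally.

For every order we give a combinatorial quantity $Z(\Delta,R)$ such that any algorithm with adversarial regret at most $R$ must play a Bernoulli arm with gap $\Delta$ at least $Z(\Delta,R)$ times in expectation. We also present an algorithm that pays only this price and the cost of identifying the best arm, for all gaps simultaneously. The bounds match up to polylogarithmic factors in the regret, the gap, and the budget $R$.

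At this precision robustness is free for a single learner and for every static network. In general it is not free. If $m$ agents synchronize at doubling times, any sublinear adversarial guarantee raises the stochastic regret from $\tilde O(m\Delta+K/\Delta)$ to $\Omega(mK/\Delta)$, where $K$ is the number of arms.

## 1 Introduction

A best-of-both-worlds algorithm is near-optimal for stochastic and for adversarial losses without being told which it faces. Bubeck and Slivkins (2012) showed that such algorithms exist for multi-armed bandits. Auer and Chiang (2016) sharpened their guarantees, and Zimmert and Seldin (2021) reached the optimal rates in both regimes. With immediate feedback, robustness therefore costs essentially nothing.

Delays were first studied in each regime separately (Joulani et al., 2013; Cesa-Bianchi et al., 2016; Zimmert and Seldin, 2020). Masoudian, Zimmert and Seldin (2022) treated both at once. Their stochastic bound contains the term $\sum_i\sigma_{\max}/(\Delta_i\log K)$, where $\sigma_{\max}$ is the largest number of outstanding observations, and they asked whether it is needed. Masoudian et al. (2024) removed the assumption that the maximal delay is known. Schlisselberg et al. (2025) reduced the delay term to $\sigma_{\max}\sum_i\Delta_i/K$. This is tight when the backlog occurs at the start of the game, but need not be tight for a given sequence of delays.

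When several agents share the decisions, an observation reaches each of them at a different time. If agents forward what they know, the relation "round $t$ sees round $s$" is a partial order (Lamport, 1978). General visibility patterns were studied under full information by Hsieh et al. (2022) and by Gatmiry and Schneider (2024). Cesa-Bianchi et al. (2016) studied adversarial bandits on networks. Qiu et al. (2026) obtained best-of-both-worlds bounds in a gossip model, with regret measured on the network-average loss. To our knowledge, it was not known which patterns admit a best-of-both-worlds algorithm, or what the best compromise is for the others.

We answer both questions. The obstruction to robustness is the following attack. The adversary picks a set $U$ of rounds and imitates a stochastic instance on the set ${\downarrow}U$ of rounds that belong to $U$ or are seen from it. On $U$ alone it lowers the loss of an arm with gap $\Delta$ by $\delta$. This causes regret above $R$ once

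$$\delta\gtrsim\frac{R+\Delta|{\downarrow}U|}{|U|}.$$

A round needs about $1/\delta^2$ samples of the arm to notice the change. If each round of $U$ sees at most $N(U)$ rounds of $U$, the arm must be sampled on $U$ at rate about $1/(N(U)\delta^2)$. The quantity $Z$ adds up these requirements over disjoint sets. Our main result is that there is no other obstruction.

Our algorithm eliminates arms (Even-Dar et al., 2006), keeps testing them, and switches to an adversarial algorithm when a test fails. This template is due to Bubeck and Slivkins (2012), and was also used by Auer and Chiang (2016) and Schlisselberg et al. (2025). On a partial order it meets three difficulties:

- No round need see more than a small part of the data.
- An alarm reaches only the rounds that see it, so the rounds without an alarm can form any of exponentially many sets.
- Parallel agents may all rely on the same past deficit of an arm, although it can be spent only once.

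Our key lemma resolves these together. It gives each round one low-variance linear test, and the tests jointly control the regret on every set of rounds that passes them. The contributions are as follows.

1. For every order and every achievable adversarial regret $R$, we give an algorithm with adversarial regret $\tilde O(R)$. Its stochastic regret is an identification cost plus $\sum_i\Delta_iZ(\Delta_i,R)$, up to polylogarithmic factors in the bound and in the gaps (Theorem 1).
2. We prove lower bounds for both terms. The bound for the second holds arm by arm and instance by instance (Theorem 7). This determines the trade-off between the two regimes (Corollary 8).
3. We show that robustness is free for a single learner, where only the early backlog matters, and for every static network (Corollaries 2 and 3).
4. We evaluate the price for synchronization schedules (Corollary 4). There the analogue of $\sum_i\sigma_{\max}/\Delta_i$ can be unavoidable.

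## 2 Problem Setting

There are $K\ge2$ arms and $T\ge2$ rounds. A *feedback order* is a strict partial order $\prec$ on $[T]$ such that $s\prec t$ implies $s<t$. It is known in advance. In round $t$ the learner plays an arm $I_t$ and suffers the loss $\ell_{t,I_t}$, where $\ell_t\in[0,1]^K$. The arm $I_t$ is a function of a random seed and of the pairs $(I_s,\ell_{s,I_s})$ with $s\prec t$. For a single learner with delays $d_1,\dots,d_T$, we have $s\prec t$ if and only if $s+d_s<t$.

In the adversarial regime the losses are fixed before the game. In the stochastic regime the vectors $\ell_t$ are i.i.d., with means $\mu_i$ and gaps $\Delta_i=\mu_i-\min_j\mu_j$. The best arm need not be unique. The pseudo-regret is

$$\overline{Reg}_T=\max_i\ \mathbb E\Big[\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i})\Big].$$

An algorithm is *$R$-robust* if $\overline{Reg}_T\le R$ for every fixed loss sequence. By averaging, the same bound then holds for random sequences drawn before the game. We call $R$ *feasible* if an $R$-robust algorithm exists.

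**Additional notation.** Let $n_t=|\{s:s\preceq t\}|$ and $\tau(n)=|\{t:n_t\le n\}|$. Thus $\tau$ counts the rounds that are played with little information. For a nonempty $U\subseteq[T]$ and parameters $\varepsilon,R>0$, define

$${\downarrow}U=\{s: s\preceq t\text{ for some }t\in U\},\qquad N(U)=\max_{t\in U}|\{s\in U:s\preceq t\}|,\qquad \delta(U)=\frac{64(R+\varepsilon|{\downarrow}U|)}{|U|}.$$

We call $U$ *exposed* if $\delta(U)\le1$, and set

$$Z(\varepsilon,R)=\max\Big\{\sum_j\frac{|U_j|}{N(U_j)\,\delta(U_j)^2}\ :\ U_1,U_2,\dots\text{ are disjoint and exposed}\Big\}.\tag{1}$$

The empty family has value $0$. The function $Z$ is non-increasing in both arguments.

Let $J=\lceil\log_2T\rceil$ and $\Lambda=\lceil\log_2(KT)\rceil$, so that $1+\ln T\le J+1\le\Lambda$. The notation $\tilde O$ hides a fixed power of $\Lambda$. In regret bounds, sums and maxima over arms range over those with $\Delta_i>0$. The smallest and largest positive gaps are $\Delta_{\min}$ and $\Delta_{\max}$.

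## 3 Algorithm

The algorithm takes any $R$-robust algorithm $\mathcal B$ as a fallback. Its parameters are

$$\rho=22\Lambda^2,\qquad\Gamma=10^6\Lambda^6,\qquad\mathcal G=\{1,2^{-1},\dots,2^{-J}\}.$$

For each $g\in\mathcal G$ it precomputes exploration rates $z^g_t\in(0,1/K]$ and test weights $w^g_{ts}\ge0$. They are given by Lemma 5 with $\varepsilon=10g/\Gamma$.

A round is *calm* if it does not use the fallback. A calm round $t$ has a set $A_t$ of active arms, gap estimates $g_{t,i}\in\mathcal G$, and a playing distribution $x_t$. All active arms have the same probability $p_t$. For a calm round we define a regret estimate and an allowance,

$$\hat r_{t,i}=\ell_{t,I_t}\Big(1-\frac{\mathbb 1(I_t=i)}{x_{t,i}}\Big),\qquad u_t=\beta_t+10\sum_{i=1}^Kx_{t,i}\,g_{t,i},$$

where $\beta_t$ is the confidence width of step 2.

**Algorithm 1: Elimination with local tests.** For $t=1,\dots,T$:

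1. **Inherit.** If some $s\prec t$ is not calm, go to step 5. Let $C_t=\bigcap_{s\prec t}A_s$, with $C_t=[K]$ if $t$ has no predecessor. If $C_t$ is empty, go to step 5.

2. **Estimate.** Let $\nu_t=1+\sum_{s\prec t}p_s$ and $\beta_t=\min\{1,4\sqrt{\Lambda/\nu_t}\}$. For $i\in C_t$ let
$$\hat\mu_{t,i}=\min\Big\{1,\frac1{\nu_t}\sum_{s\prec t}\ell_{s,I_s}\mathbb 1(I_s=i)\Big\},\qquad\hat\Delta_{t,i}=\hat\mu_{t,i}-\min_{j\in C_t}\hat\mu_{t,j}-2\beta_t.$$
Set $A_t=\{i\in C_t:\hat\Delta_{t,i}\le\beta_t\}$. For every arm $i$, let $g_{t,i}$ be the largest element of $\mathcal G$ that is at most $g_{s,i}$ for all $s\prec t$ and, if $i\in C_t$, also at most $\max\{\beta_t,\hat\Delta_{t,i}\}$.

3. **Test.** Go to step 5 if for some arm $i$, with $g=g_{t,i}$,
$$\sum_{s\prec t:\ g_{s,i}=g}w^g_{ts}\,(\hat r_{s,i}+g-u_s)>\rho.\tag{2}$$

4. **Play.** Declare $t$ calm. Give each $i\notin A_t$ probability $z_t^{g_{t,i}}$ and divide the rest equally among $A_t$. Draw $I_t$ from this distribution and end the round.

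5. **Fall back.** Play the arm that $\mathcal B$ plays in round $t$ when the loss vectors of all calm rounds are replaced by zero. The seed of $\mathcal B$ is independent of the draws in step 4.

By transitivity, round $t$ can recompute everything that its predecessors computed, so all steps are legal. The value $g_{t,i}$ exists because $\beta_t\ge2^{-J}$. In both regimes, every calm round satisfies

$$p_t\ge\frac1K,\qquad x_{t,i}\ge z_t^{g_{t,i}},\qquad\nu_t\ge\frac{n_t}K,\qquad g_{t,i}\le\beta_t\ \text{ for }i\in A_t.\tag{3}$$

Apart from the calls to $\mathcal B$, the running time is polynomial in $K$ and $T$.

## 4 Best-of-both-worlds Regret Bounds for Algorithm 1

We first give the guarantee for an arbitrary order and then specialize it to three settings.

**Theorem 1.** *For every feedback order and every feasible $R$, Algorithm 1 is $O(\Lambda^8R)$-robust. In the stochastic regime it also satisfies*

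$$\overline{Reg}_T=O\Big(\Lambda\max_i\Delta_i\,\tau\Big(\frac{400K\Lambda}{\Delta_i^2}\Big)+\Lambda\sum_i\Delta_i\,Z\Big(\frac{\Delta_i}\Gamma,R\Big)\Big).$$

The proof is in Section 5. The first term is the cost of identification and does not involve $R$. The second is the price of robustness, and it vanishes for $R=T$. To compare the two, let

$$L(\Delta)=\max_{\Delta\le\varepsilon\le1}\varepsilon\,\tau(K/\varepsilon^2).$$

By Theorem 7(a), for $\Delta\le1/8$ every algorithm, robust or not, has regret at least $L(8\Delta)/32$ on some instance with $\Delta_{\min}\ge\Delta$. We therefore say that *robustness is free* if the stochastic regret of Algorithm 1 is $\tilde O(L(\Delta_{\min}/\Gamma))$ for every feasible $R$. The corollaries below are proved in Appendix B.

**Corollary 2 (One learner).** *Robustness is free for every sequence of delays. Moreover, let $\sigma_t=t-n_t$ be the number of outstanding observations, and let $\sigma_{\rm early}=\max\{\sigma_t:n_t\le400K\Lambda/\Delta_{\min}^2\}$. In the stochastic regime,*

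$$\overline{Reg}_T\le\tilde O\Big(\sum_i\frac1{\Delta_i}\Big)+4\Delta_{\max}\,\sigma_{\rm early}.$$

For example, let $d_t=\lfloor t^\alpha\rfloor$ with $0<\alpha<1$. Then $n_t\ge t/2$ and $\sigma_t\le t^\alpha$, so the stochastic regret is polylogarithmic in $T$. The best-of-both-worlds bounds for delays cited in Section 1 grow at least like $\sigma_{\max}=\Theta(T^\alpha)$ here. On the other hand, they have fewer logarithmic factors and do not need the delay sequence in advance.

**Corollary 3 (Static networks).** *Let $m$ agents each play at times $1,\dots,H$, and let $d$ be any integer-valued metric on the agents. Let $(u,h')\preceq(v,h)$ if and only if $h'+d(u,v)\le h$. Then robustness is free.*

Next, let $m$ agents see their own feedback immediately and pool all feedback after the times $1=H_1<H_2<\dots<H_M=H$, where $H_k\le2H_{k-1}$ for $k\ge2$. Put $H_0=0$ and $h_k=H_k-H_{k-1}$. Here $T=mH$.

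**Corollary 4 (Synchronization).** *We have $\tau(n)\le m+2n$. For feasible $R$ and $\delta_k=64(R/m+\varepsilon H_k)/h_k$,*

$$\sum_{k:\,\delta_k\le1}\frac m{\delta_k^2}\ \le\ Z(\varepsilon,R)\ \le\ \frac\Lambda{\varepsilon^2}+32\sum_{k:\,\delta_k\le4}\frac m{\delta_k^2}.$$

Geometric schedules are standard for stochastic losses (Perchet et al., 2016). Take $H_k=2^{k-1}$, and let $K-1$ arms have gap $\Delta\le1/256$.

- Without robustness, Theorem 1 with $R=T$ gives regret $\tilde O(m\Delta+K/\Delta)$.
- If $R\le\Delta T$, then $\delta_M\le256\Delta$ at $\varepsilon=\Delta$. By Theorem 7(b), every $R$-robust algorithm has regret $\Omega(mK/\Delta)$.

The second case is not vacuous, since running Tsallis-INF (Zimmert and Seldin, 2021) separately at each agent makes $R=O(m\sqrt{KH})$ feasible. This order therefore has no best-of-both-worlds algorithm. Its largest set of mutually unseen rounds has size $m$, and for a single learner that size is $\sigma_{\max}+1$. The lower bound thus has the form of the term that Masoudian et al. (2022) asked about.

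Intermediate schedules give a polynomial trade-off. Let $h_k=\Theta(H_k^\alpha)$ for a fixed $\alpha\in(0,1)$, and write $r=R/m$. Suppose that $r/\Delta\le H$ and that $(r/\Delta)^\alpha$ exceeds a large constant times $r$. At $\varepsilon=\Delta$, both sums in Corollary 4 are dominated by the epochs with $H_k=\Theta(r/\Delta)$, and both are $\Theta(m\,r^{\alpha-1}\Delta^{-1-\alpha})$.

## 5 Proof of Theorem 1

The main tool turns one inequality per round into a bound on a global sum.

**Lemma 5 (The Key Lemma).** *Let $R$ be feasible and $\varepsilon>0$. In polynomial time one can compute rates $z_t\in(0,1/K]$ and weights $w_{ts}\ge0$, with $w_{ts}=0$ unless $s\prec t$, that have the following properties.*

*(a) $\sum_tz_t\le2\Lambda Z(\varepsilon,R)+1/K$.*

*(b) For every $t$, $\ \max_sw_{ts}/z_s\le9$ and $\sum_sw_{ts}^2/z_s\le5\Lambda^2$.*

*(c) Let $E\subseteq[T]$, $f\in\mathbb R^E$ and $\kappa\ge0$. If $f_t+\sum_{s\in E}w_{ts}f_s\le\kappa$ for all $t\in E$, then*

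$$\sum_{t\in E}f_t\le512\,\Lambda^4\kappa\,(R+\varepsilon|{\downarrow}E|).$$

The proof is in Appendix A. Part (c) is deterministic and holds for all $E$ at once, so we never take a union bound over sets of rounds.

We also need three consequences of feasibility. They are proved in Section 6, independently of Theorem 1 and Lemma 5.

**Lemma 6.** *Let $R$ be feasible.*

*(i) Every nonempty $U$ satisfies $|U|\min\{1,\sqrt{K/N(U)}\}\le32R$. In particular, $R\ge1/32$.*

*(ii) Every exposed $U$ satisfies $N(U)\delta(U)^2\ge4K$.*

*(iii) If $\varepsilon\le1/2$, then $K\varepsilon Z(\varepsilon,R)\le2R$.*

**The good event.** Let $\mathcal F_{t-1}$ be generated by the seed of $\mathcal B$ and by the losses and draws of rounds $1,\dots,t-1$. It determines whether $t$ is calm and, if so, it determines $A_t$, $g_t$, $x_t$ and $u_t$. For calm $t$ let $r_{t,i}=\mathbb E[\hat r_{t,i}\mid\mathcal F_{t-1}]$. This equals $\langle x_t,\ell_t\rangle-\ell_{t,i}$ in the adversarial regime and $\langle x_t,\Delta\rangle-\Delta_i$ in the stochastic regime.

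We use the inequality of Freedman (1975). For martingale differences $|X_s|\le b$ whose conditional variances sum to $V$,

$$\mathbb P\Big(\Big|\sum_sX_s\Big|>\sqrt{6v\Lambda}+2b\Lambda\ \text{ and }\ V\le v\Big)\le2e^{-3\Lambda}\le2(KT)^{-4}.$$

We have $|\hat r_{s,i}-r_{s,i}|\le2/x_{s,i}$, and the conditional variance of $\hat r_{s,i}$ is at most $1/x_{s,i}$. By (3) and Lemma 5(b), we may take $b=18$ and $v=5\Lambda^2$ to obtain

$$\Big|\sum_{s\prec t:\ s\text{ calm},\ g_{s,i}=g}w^g_{ts}(\hat r_{s,i}-r_{s,i})\Big|\le\rho\qquad\text{for all }t,i,g.\tag{4}$$

In the stochastic regime we also sum $\ell_{s,i}\mathbb 1(I_s=i)-p_s\mu_i$ over the calm $s\prec t$ with $i\in A_s$. We take $b=1$ and a union bound over $v\in[T]$. If $t$ reaches step 2 and $i\in C_t$, then $V\le\nu_t-1\le\lfloor\nu_t\rfloor$, and hence

$$|\hat\mu_{t,i}-\mu_i|\le\min\Big\{1,\frac{\sqrt{6\nu_t\Lambda}+2\Lambda+1}{\nu_t}\Big\}\le\beta_t.\tag{5}$$

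We have used Freedman's inequality at most $2(KT)^2$ times. So the *good event*, on which (4) holds and in the stochastic regime (5) holds too, has probability at least $1-1/T$.

### 5.1 Stochastic Bound

We show by induction on $t$ that, on the good event, $t$ is calm, $A_t$ contains every optimal arm, and

$$\Delta_i\le5\beta_t\ \ (i\in A_t),\qquad g_{t,i}\le\Delta_i\ \ (i\notin A_t),\qquad g_{t,i}\ge\Delta_i/10\ \ (i\in[K]).\tag{6}$$

By the induction hypothesis, $t$ reaches step 2 and $C_t$ contains the optimal arms. For $i\in C_t$, inequality (5) gives

$$\Delta_i-4\beta_t\le\hat\Delta_{t,i}\le\Delta_i.$$

Hence the optimal arms stay active and the first claim of (6) holds. The second claim holds for $i\in C_t\setminus A_t$ because $g_{t,i}\le\hat\Delta_{t,i}$, and for $i\notin C_t$ it is inherited from a predecessor. For the third claim, $\max\{\beta_t,\Delta_i-4\beta_t\}\ge\Delta_i/5$, rounding to $\mathcal G$ loses at most a factor of $2$, and all predecessors satisfy the claim.

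For every $s\prec t$, (3) and (6) give

$$r_{s,i}+g_{s,i}-u_s=\langle x_s,\Delta-10g_s\rangle+(g_{s,i}-\Delta_i-\beta_s)\le0.$$

By (4), the left side of (2) is then at most $\rho$. So $t$ is calm, which completes the induction.

We now bound $\sum_t\langle x_t,\Delta\rangle$ on the good event.

**Active arms.** If a suboptimal arm $i$ is active at $t$, then (3) and (6) give

$$n_t/K\le\nu_t\le400\Lambda/\Delta_i^2.\tag{7}$$

Sort the numbers $\max_{j\in A_t}\Delta_j$, $t\in[T]$, in decreasing order. If the $k$-th equals $\Delta_i>0$, then $k\le\tau(400K\Lambda/\Delta_i^2)$ by (7). So the $k$-th number is at most $\frac1k\max_i\Delta_i\tau(400K\Lambda/\Delta_i^2)$. Summing over $k$ gives the first term of the theorem.

**Inactive arms.** While $i$ is inactive, $g_{t,i}$ takes one of at most four values in $[\Delta_i/10,\Delta_i]$. By Lemma 5(a) and the monotonicity of $Z$, the inactive arms contribute at most

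$$\sum_i4\Delta_i\big(2\Lambda Z(\Delta_i/\Gamma,R)+1/K\big).\tag{8}$$

The complement of the good event contributes at most $\Delta_{\max}$. This and the terms $4\Delta_i/K$ are absorbed by the first term of the theorem, because $\tau(n)\ge1$ for $n\ge1$.

### 5.2 Adversarial Bound

Fix an arm $i$, and let $\mathcal C$ be the set of calm rounds. Calm rounds have only calm predecessors, so $\mathcal C$ is independent of the seed of $\mathcal B$. Conditionally on $\mathcal C$, the fallback faces the fixed sequence $\ell_t\mathbb 1(t\notin\mathcal C)$. The expected regret outside $\mathcal C$ is therefore at most $R$.

The expected regret on $\mathcal C$ is $\mathbb E\sum_{t\in\mathcal C}r_{t,i}$. The complement of the good event contributes at most $1$, so assume the good event. Let

$$f_t=r_{t,i}+g_{t,i}-u_t\le2,\qquad E_g=\{t\in\mathcal C:g_{t,i}=g\}.$$

Every $t\in E_g$ passed its test. By (4),

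$$f_t+\sum_{s\in E_g}w^g_{ts}f_s\le2+2\rho\le3\rho.$$

Lemma 5(c) with $\varepsilon=10g/\Gamma$ then gives

$$\sum_{t\in E_g}f_t\le33792\,\Lambda^6\Big(R+\frac{10g}\Gamma|{\downarrow}E_g|\Big)\le\Gamma R+\frac g2|{\downarrow}E_g|.$$

Every $s\in{\downarrow}E_g$ is calm and has $g_{s,i}\ge g$. Since $\mathcal G$ is a geometric sequence, $\sum_g\frac g2|{\downarrow}E_g|\le\sum_{s\in\mathcal C}g_{s,i}$. When we sum over $g$, the gap estimates cancel and we obtain

$$\sum_{t\in\mathcal C}r_{t,i}\le\Lambda\Gamma R+\sum_{t\in\mathcal C}u_t.\tag{9}$$

It remains to bound the allowances. By (3),

$$\sum_{t\in\mathcal C}u_t\le11\sum_{t\in\mathcal C}\beta_t+10\sum_{g\in\mathcal G}Kg\sum_tz_t^g.$$

For the first sum, apply Lemma 6(i) to the $k$ rounds with the smallest $n_t$. It shows that the $k$-th largest value of $\min\{1,\sqrt{K/n_t}\}$ is at most $32R/k$. Hence $\sum_{t\in\mathcal C}\beta_t\le128\Lambda^{3/2}R$.

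For the second sum, Lemmas 5(a) and 6(iii) give $Kg\sum_tz_t^g\le\Lambda\Gamma R+g$ for each $g$.

Since $R\ge1/32$, the right side of (9) is $O(\Lambda^2\Gamma R)=O(\Lambda^8R)$. This proves Theorem 1. ∎

## 6 Matching Lower Bounds

We now show that both terms of Theorem 1 are needed. Part (a) adapts the argument of Auer et al. (2002). Part (b) improves a rarely played arm, as Auer and Chiang (2016) do without delays.

**Theorem 7.** *Fix any feedback order.*

*(a) For every algorithm and every $0<\Delta\le1/8$, there is a Bernoulli instance with one mean $1/2-\Delta$ and all other means $1/2$ on which*

$$\overline{Reg}_T\ge\frac\Delta4\,\tau\Big(\frac K{64\Delta^2}\Big).$$

*(b) Consider any instance with independent Bernoulli losses and means in $[1/4,3/4]$. Every $R$-robust algorithm plays each suboptimal arm $i$ at least $Z(\Delta_i,R)$ times in expectation. Consequently,*

$$\overline{Reg}_T\ge\sum_i\Delta_iZ(\Delta_i,R).$$

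*Proof of Theorem 7 and Lemma 6.* Let $\mathbb P$ and $\mathbb P'$ be environments with independent Bernoulli losses of means $\mu_{s,j}$ and $\mu'_{s,j}$. List the predecessors of $t$ in increasing order. By transitivity, the action of each is a function of the seed and of the observations earlier in the list. The chain rule and Pinsker's inequality give

$$|\mathbb P'(I_t=j)-\mathbb P(I_t=j)|\le\Big(\frac12\sum_{s\prec t}\mathbb E\,\mathrm{kl}(\mu_{s,I_s},\mu'_{s,I_s})\Big)^{1/2}.\tag{10}$$

We also use $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

**Lemma 6(i) and part (a).** Let $0<\varepsilon\le\min\{1,\sqrt{K/N(U)}\}$. Under $\mathbb P$, all means are $1/2$ on $U$ and all losses are zero elsewhere. Under $\mathbb P_j$, the mean of arm $j$ on $U$ is lowered to $1/2-\varepsilon/8$.

Each play of $j$ in $U$ contributes at most $\varepsilon^2/15$ to the sum in (10). For $t\in U$, the average of that sum over $j$ is therefore at most $N(U)\varepsilon^2/(15K)\le1/15$. By Jensen's inequality,

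$$\frac1K\sum_j\mathbb P_j(I_t=j)\le\frac1K+\frac1{\sqrt{30}}\le\frac34.$$

So under some $\mathbb P_j$ the regret on $U$ is at least $\varepsilon|U|/32$. This proves Lemma 6(i).

For part (a), take $\varepsilon=8\Delta$ and $U=\{t:n_t\le K/\varepsilon^2\}$. Then ${\downarrow}U=U$, so the play on $U$ is unchanged if the same means are used in all rounds. The rounds outside $U$ add nonnegative regret.

**Lemma 6(ii).** An exposed set has $|U|\ge64R$. By Lemma 6(i) it has $N(U)>K$, and then

$$N(U)\ge\frac{K|U|^2}{(32R)^2}\ge\frac{4K}{\delta(U)^2}.$$

**Part (b).** Let $\mathbb P$ be the given instance and let $y_t=\mathbb P(I_t=i)$. Let $U$ be exposed for $\varepsilon=\Delta_i$, and write $N=N(U)$ and $\delta=\delta(U)$. Since the sets in (1) are disjoint, it suffices to prove

$$\sum_{t\in U}y_t\ge\frac{|U|}{N\delta^2}.$$

Suppose this fails. Then $U'=\{t\in U:y_t\le2/(N\delta^2)\}$ contains at least half of $U$. By Lemma 6(ii), $y_t\le1/4$ on $U'$. Define $\mathbb P'$ by lowering the mean of arm $i$ by $\delta/8$ on $U'$ and setting all losses outside ${\downarrow}U$ to zero.

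Each play of $i$ in $U'$ contributes at most $\delta^2/7$ to the sum in (10). For $t\in U'$ that sum is at most $N\cdot\frac2{N\delta^2}\cdot\frac{\delta^2}7=\frac27$. Hence

$$\mathbb P'(I_t\ne i)\ge\frac34-\frac1{\sqrt7}>\frac14.$$

Under $\mathbb P'$, a round $t\in{\downarrow}U$ has expected regret against $i$ at least $\frac\delta8\mathbb 1(t\in U')\,\mathbb P'(I_t\ne i)-\Delta_i$. The total therefore exceeds

$$\frac\delta8\cdot\frac{|U|}2\cdot\frac14-\Delta_i|{\downarrow}U|=R,$$

which contradicts $R$-robustness.

**Lemma 6(iii).** Apply part (b) to an $R$-robust algorithm, with one mean equal to $1/4$ and the others equal to $1/4+\varepsilon$. Its regret is at most $R$, so $(K-1)\varepsilon Z(\varepsilon,R)\le R$. ∎

The two theorems together describe the frontier. Let $S(\Delta,R)$ be the infimum, over $R$-robust algorithms, of the worst regret on stochastic instances in which $K-1$ arms have gap $\Delta$. Let

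$$\Phi(\Delta,R)=\Delta\big(\tau(K/\Delta^2)+KZ(\Delta,R)\big).$$

**Corollary 8.** *There is a universal constant $C$ such that, for every feedback order, every feasible $R$ and every $0<\Delta\le1/8$,*

$$S(\Delta,R)\ge\frac1{64}\Phi(8\Delta,R)\qquad\text{and}\qquad S(\Delta,C\Lambda^8R)\le C\Lambda^7\,\Phi(\Delta/\Gamma,R).$$

*One algorithm attains the upper bound for all $\Delta$.*

*Proof.* For the lower bound, average the two parts of Theorem 7 and use $K-1\ge K/2$ and $Z(\Delta,R)\ge Z(8\Delta,R)$. The upper bound follows from Theorem 1, since $\Gamma^2\ge400\Lambda$. ∎

## 7 Discussion

The stochastic regret of a robust algorithm has two sources. Identification depends only on how many observations each round sees. Robustness depends on whether there are large sets of rounds that see little of one another and have little past deficit to rely on. For one learner and for static networks the second cost is essentially no larger than the first. When communication becomes sparser over time, it can be polynomially larger.

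Several questions remain open. The powers of $\Lambda$ are large, and they appear in the arguments of $\Phi$ as well as in front of it. The robustness term is matched instance by instance, whereas the identification term is matched only for equal gaps, or in the worst case over gaps above a threshold. The algorithm needs the order in advance and uses the fallback as a black box. Finally, the proofs rely on transitivity, so they do not cover agents that cannot forward what they receive.

## Appendix A: Proof of the Key Lemma

Write $c(U)=64(R+\varepsilon|{\downarrow}U|)$, so that $\delta(U)=c(U)/|U|$. The function $c$ is monotone and subadditive. By Lemma 6(i) it is at least $2$.

The weights will be the visit probabilities of a random walk that moves backwards in the order. Its steps come from a capacitated version of Fulkerson's (1956) matching proof of Dilworth's theorem. Mixing steps of all scales spreads the walk out, in the spirit of the unpredictable paths of Benjamini et al. (1998).

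### A.1 Auxiliary Lemmas

Call a nonempty set $V$ *balanced* if $\delta(V)\le2\delta(U)$ for every nonempty $U\subseteq V$.

**Lemma 9.** *Every $X\subseteq[T]$ can be partitioned in polynomial time into at most $2\Lambda$ balanced sets.*

*Proof.* Repeatedly remove from $X$ a nonempty subset that minimizes $\delta$ among the subsets of what remains. All values of $\delta$ lie between $64(R+\varepsilon)/T$ and $64(R+\varepsilon)T$. They are therefore covered by $2J+1\le2\Lambda$ disjoint intervals of the form $[\lambda,2\lambda)$.

Let $V$ be the union of the removed sets whose values lie in one such interval. Every nonempty subset of $V$ was available when the first of these sets was removed, so it has $\delta\ge\lambda$. Subadditivity gives $\delta(V)<2\lambda$. Hence $V$ is balanced.

The function $\delta$ takes at most $T^2$ values. For each candidate value $\lambda$, minimizing $c(U)-\lambda|U|$ is a closure problem, which is solved by a minimum cut (Picard, 1976). ∎

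An *$n$-spread matrix* on $V$ is a matrix $M\in[0,1/n]^{V\times V}$ whose row and column sums are at most $1$ and in which $M_{ts}=0$ unless $s\prec t$. The *deficiency* of a matrix $M$ on $V$ is $|V|-\sum_{t,s}M_{ts}$.

**Lemma 10.** *For every nonempty $V$ and integer $n\ge1$, one can compute in polynomial time an $n$-spread matrix on $V$ and a nonempty $U\subseteq V$ such that $N(U)\le n$ and the deficiency is at most $|U|$.*

*Proof.* Join a source to every row, and every column to a sink, with capacity $1$. Join row $t$ to column $s$ with capacity $1/n$ whenever $s\prec t$. A maximum flow defines the matrix.

In a minimum cut, let $X$ be the rows on the source side and $Y$ the columns on the sink side. For $t\in X\cap Y$, let $k_t$ be the number of $s\in X\cap Y$ with $s\prec t$. By the max-flow min-cut theorem, the deficiency equals

$$|X|+|Y|-|V|-\frac{|\{(t,s)\in X\times Y:s\prec t\}|}n\ \le\sum_{t\in X\cap Y}\Big(1-\frac{k_t}n\Big).$$

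Take $U=\{t\in X\cap Y:k_t<n\}$. The right side is at most $|U|$, and $N(U)\le n$. The set $U$ is nonempty because a minimal round of $V$ has a zero row, so the deficiency is at least $1$. ∎

**Lemma 11.** *Let $V$ be balanced and let $a\ge1$ be an integer. In polynomial time one can find one of the following.*

1. *An exposed set $U\subseteq V$ with $N(U)\delta(U)^2<a$.*
2. *A set $V'\subseteq V$ with $|V'|\ge|V|/2$, and weights $w_{ts}\ge0$ on the pairs $s\prec t$ of $V'$, such that $w_{ts}\le9/a$ and $\sum_sw_{ts}^2\le5\Lambda^2/a$. For every $E\subseteq V'$, the hypothesis of Lemma 5(c) implies $\sum_{t\in E}f_t\le4\Lambda\kappa\,c(E)$.*

*Proof.* For $k=1,\dots,J$, apply Lemma 10 with $n=4^ka$ to obtain $M_k$ and $U_k$. If $|U_k|>2^kc(V)$ for some $k$, then $\delta(U_k)<2^{-k}$ and $U_k$ gives the first outcome. Otherwise define

$$Q=\sum_{k=1}^J2^{-k}M_k,\qquad W=\sum_{l=1}^TQ^l.$$

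The row and column sums of $Q$ are at most $1$. The matrix $Q$ is strictly triangular, so $I+W=(I-Q)^{-1}$. Its deficiency is at most

$$2^{-J}|V|+\sum_k2^{-k}|U_k|\le1+Jc(V)\le\Lambda c(V).$$

**The weights are spread out.** Expand $Q^l$ into products $M_{k_1}\cdots M_{k_l}$. All factors have row and column sums at most $1$, so a product whose largest index is $k$ has entries at most $4^{-k}/a$. The coefficients of these products sum to at most $(1-2^{-k})^l$. With $y_k=l2^{-k}$,

$$(Q^l)_{ts}\le\frac1{al^2}\sum_ky_k^2e^{-y_k}\le\frac5{al^2}.$$

For the last step, the terms with $y_k\le1$ sum to at most $4/3$. The others sum to at most $3$, because $y^2e^{-y}\le3/(2y)$.

Summing over $l$ gives $W_{ts}\le9/a$. A row of $Q^l$ has sum at most $1$, so its Euclidean norm is at most $\sqrt{5/a}\,/\,l$. The triangle inequality then gives $\sum_sW_{ts}^2\le5\Lambda^2/a$.

**A summation identity.** Let $\phi\in\mathbb R^V$ and $F=(I+W)\phi$, so that $F=\phi+QF$. If $D\subseteq V$ satisfies $V\cap{\downarrow}D=D$, then

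$$\sum_{t\in D}\phi_t=\sum_{s\in D}F_s\Big(1-\sum_{t\in D}Q_{ts}\Big).\tag{11}$$

The coefficients on the right are nonnegative. For $D=V$ they sum to the deficiency of $Q$.

**The choice of $V'$.** Let

$$\theta=\frac{|V|}{2\Lambda c(V)},\qquad V'=\Big\{t\in V:1+\sum_{s\in V}W_{ts}\ge\theta\Big\},$$

and let $w$ be the restriction of $W$ to $V'$. Take $\phi$ to be the indicator of $V\setminus V'$. For $t\notin V'$ we have $F_t\le1+\sum_sW_{ts}<\theta$. For $t\in V'$ we have $F_t=(QF)_t$. Induction on $t$ gives $F\le\theta$ everywhere. By (11) with $D=V$,

$$|V\setminus V'|\le\theta\Lambda c(V)=|V|/2.$$

**From local to global.** Let a nonempty $E\subseteq V'$ and $f$ satisfy the hypothesis of Lemma 5(c). Extend $f$ by zero to $V$, and now take $\phi_t=f_t-\kappa/\theta$. For $t\in E$,

$$F_t\le\kappa-\frac\kappa\theta\Big(1+\sum_sW_{ts}\Big)\le0.$$

For $t\notin E$ we have $F_t\le(QF)_t$. Induction on $t$ gives $F\le0$ everywhere. Apply (11) with $D=V\cap{\downarrow}E$, and use that $V$ is balanced:

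$$\sum_{t\in E}f_t\le\frac\kappa\theta|D|=2\Lambda\kappa\,\delta(V)|D|\le4\Lambda\kappa\,c(D)=4\Lambda\kappa\,c(E).$$

The last equality holds because ${\downarrow}D={\downarrow}E$. ∎

### A.2 Main Proof

An *attempt* on a set $X$ at level $a$ works as follows. Partition $X$ by Lemma 9 and apply Lemma 11 to each part. Set aside the resulting sets $V'$ as *groups*, and repeat on what remains. Each repetition at least halves the remainder. So the attempt either partitions $X$ into at most $2\Lambda^2$ groups, or stops with an exposed $U\subseteq X$ that has $N(U)\delta(U)^2<a$.

We go through the levels $a=2^JK,2^{J-1}K,\dots,K$, starting with $X=[T]$. When an attempt stops with an exposed set, we discard the attempt, move that set from $X$ to the next level, and try again. When an attempt succeeds, we keep its groups and their weights, and give its rounds the rate $z_t=1/a$. All weights between different groups are zero.

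By Lemma 6(ii), no attempt fails at level $K$. Hence every round ends up in exactly one group, and there are at most $2\Lambda^3$ groups. Each level needs at most $T+1$ attempts, so the running time is polynomial.

**Part (a).** The rates at the first level sum to at most $T/(2^JK)\le1/K$. The sets moved out of level $a$ are disjoint and exposed, and each has $|U|/(N(U)\delta(U)^2)>|U|/a$. By (1), they contain at most $aZ(\varepsilon,R)$ rounds in total. So the rates at level $a/2$ sum to at most $2Z(\varepsilon,R)$. Summing over the levels proves the claim.

**Part (b).** This follows from Lemma 11, since all rounds of a group have the same rate $1/a$.

**Part (c).** The hypothesis restricts to the intersection of $E$ with each group. Summing the conclusion of Lemma 11 over the groups gives

$$\sum_{t\in E}f_t\le2\Lambda^3\cdot4\Lambda\kappa\,c(E)=512\Lambda^4\kappa\,(R+\varepsilon|{\downarrow}E|).\qquad∎$$

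## Appendix B: Proofs of the Corollaries

Call $U$ *sequential* if $N(U)\ge|U|/2$ and $|{\downarrow}U|\ge(\max U)/2$. For such a set,

$$\frac{|U|}{N(U)\delta(U)^2}\le\frac2{(64\varepsilon)^2}\cdot\frac{|U|}{|{\downarrow}U|}\le\frac1{\varepsilon^2}\sum_{s\in U}\frac1s.$$

So the sequential sets of any disjoint family contribute at most $\Lambda/\varepsilon^2$ to (1). In the multi-agent settings we number the rounds in order of time.

### B.1 Proof of Corollary 2

A round and the rounds outstanding at it form a set with $N=1$. Lemma 6(i) thus gives $\sigma_{\max}+1\le32R$, so every exposed $U$ has $|U|\ge2\sigma_{\max}$. Its last round $t$ sees all but at most $\sigma_{\max}$ earlier rounds. Hence $N(U)\ge|U|/2$ and $|{\downarrow}U|\ge t/2$, so $U$ is sequential. It follows that

$$Z(\varepsilon,R)\le\Lambda/\varepsilon^2.$$

Lemma 6(ii) also gives $KZ(\varepsilon,R)\le T$. Since $\tau(n)\ge\min\{\lfloor n\rfloor,T\}$, we obtain $KZ(\varepsilon,R)\le2\Lambda\tau(K/\varepsilon^2)$ for $\varepsilon\le1$. Both terms of Theorem 1 are therefore $\tilde O(L(\Delta_{\min}/\Gamma))$.

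For the second claim, (8) is $\tilde O(\sum_i1/\Delta_i)$. It remains to bound the contribution of the active arms on the good event. Let $\gamma$ be a power of two and consider the arms with gaps in $(\gamma/2,\gamma]$. Let $t$ be the last round in which one of them is active.

By (7), $\sigma_t\le\sigma_{\rm early}$, and $\nu_t\le1600\Lambda/\Delta_i^2$ for every arm $i$ of the class. While active, such an arm has total probability at most $\nu_t$ over the rounds $s\prec t$, which costs at most $1600\Lambda/\Delta_i$. The other $\sigma_t+1$ rounds up to $t$ cost at most $\gamma$ each for the whole class. The values of $\gamma$ that occur sum to at most $4\Delta_{\max}$, which gives the claim. ∎

### B.2 Proof of Corollary 3

Let $\bar\tau(n)=\max\{|U|:N(U)\le n\}$. The corollary follows from Theorem 1 and the next two lemmas.

**Lemma 12.** *For every order, every feasible $R$ and every $\varepsilon\le1$,*

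$$K\varepsilon Z(\varepsilon,R)\le256\Lambda^2\max_{\varepsilon\le\delta\le1}\delta\,\bar\tau(K/\delta^2).$$

*Proof.* An exposed set has $\max\{\varepsilon,2/T\}\le\delta(U)\le1$. We can therefore split an optimal family in (1) into at most $\Lambda^2$ classes, each with $\delta(U_j)\in(\delta/2,\delta]$ and $N(U_j)\in(n/2,n]$ for powers of two $\delta\in[\varepsilon,1]$ and $n$.

Fix a class and let $y=\sum_j|U_j|$. The class contributes at most $8y/(n\delta^2)$ to (1), and it satisfies $\sum_j|{\downarrow}U_j|\le\delta y/\varepsilon$.

Select each set of the class independently with probability $p=\varepsilon/(2\delta)$. Keep a round of a selected set unless it lies in ${\downarrow}U_j$ for another selected set $U_j$. The expected number of kept rounds is at least $py-p^2\delta y/\varepsilon=py/2$. Comparable kept rounds belong to the same set. Hence there is a set $X$ with $N(X)\le n$ and $|X|\ge\varepsilon y/(4\delta)$.

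Let $n_0=\lfloor K/\delta^2\rfloor$. By Lemma 6(ii), $n_0\le n$. Sample each round of $X$ independently with probability $n_0/(2n)$. By Markov's inequality, a sampled round has fewer than $n_0$ sampled predecessors with probability at least $1/2$. These rounds form a set with $N\le n_0$. Therefore

$$\bar\tau(K/\delta^2)\ge\frac{n_0|X|}{4n}\ge\frac{K\varepsilon y}{32n\delta^3}.$$

So $K\varepsilon$ times the contribution of the class is at most $256\,\delta\,\bar\tau(K/\delta^2)$. ∎

**Lemma 13.** *In a static network, $\bar\tau(n)\le12\tau(n)$ for all $n\ge1$.*

*Proof.* For each agent $v$, let $r_v\ge1$ be the largest integer $r$ with $\sum_u\max\{r-d(u,v),0\}\le n$. Then

$$\tau(n)=\sum_v\min\{r_v,H\}.$$

Let $N(U)\le n$. An agent with $r_v\ge H$ has at most $\min\{r_v,H\}$ rounds in $U$. We cluster the other agents greedily, in the manner of Mettu and Plaxton (2003). Process them in increasing order of $r_v$. Assign $v$ to an existing center within distance $4r_v$ if there is one, and otherwise make $v$ a center.

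Consider the rounds of $U$ in the cluster of a center $v$. Let $(u_0,h_0)$ maximize $h-d(u,v)$ among them, and let $b$ be the maximum. Every such round $(u,h)$ has $h\le b+d(u,v)$. If $h\le b-d(u,v)$, then $(u,h)\preceq(u_0,h_0)$ by the triangle inequality. So the number of rounds of $U$ in the cluster is at most

$$n+\sum_{u\text{ in the cluster}}2d(u,v)\le n+8\sum_{u\text{ in the cluster}}r_u.$$

It remains to account for the term $n$ of each center. The balls $B_v=\{u:d(u,v)\le r_v\}$ of the centers are disjoint, and the definition of $r_v$ gives $n\le2r_v|B_v|$. Every $u\in B_v$ has $r_u\ge r_v/2$. Otherwise $u$ would be processed before $v$, and its center would lie within distance $3r_v$ of $v$, so $v$ would not be a center. Hence

$$n\le4\sum_{u\in B_v}\min\{r_u,H\}.$$

Adding all contributions gives $|U|\le8\tau(n)+4\tau(n)$. ∎

### B.3 Proof of Corollary 4

A round at time $h\ge2$ has at least $mh/2$ predecessors, which gives $\tau(n)\le m+2n$.

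Let epoch $k$ consist of all rounds with times in $(H_{k-1},H_k]$. It has $mh_k$ rounds, $N=h_k$ and $\delta=\delta_k$. The epochs are disjoint, which gives the lower bound on $Z$.

For the upper bound, Lemma 6(i) applied to the first epoch gives $m\le32R$. So an exposed set $U$ has at least $2m$ rounds, and the last epoch $k$ that it meets has $k\ge2$. Thus

$$|{\downarrow}U|\ge mH_{k-1}\ge mH_k/2\ge(\max U)/2.$$

Let $y$ be the number of rounds of $U$ in epoch $k$. If $y\le|U|/2$, then $U$ is sequential, and all such sets together contribute at most $\Lambda/\varepsilon^2$.

Otherwise $N(U)\ge y/m\ge|U|/(2m)$, and

$$1\ge\delta(U)\ge\frac{64(R+\varepsilon mH_k/2)}{2y}\ge\frac{\delta_k}4\cdot\frac{mh_k}y.$$

Since $y\le mh_k$, we get $\delta_k\le4$, and $U$ contributes at most $32m\delta_k^{-2}\cdot y/(mh_k)$ to (1). Over the disjoint sets that end in epoch $k$, the fractions $y/(mh_k)$ sum to at most $1$. Summing over $k$ completes the proof. ∎
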